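# GAUSSIAN SVM TRAINING ON THE BOOLEAN CUBE IS AS HARD AS LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that training a Gaussian support vector machine on Boolean inputs is equivalent to general linear programming, even when kernel products are cheap. For every fixed $\eta>0$, a polynomially bounded linear program with $N$ nonzero coefficients reduces deterministically, in time $N^{1+\eta}$, to one SVM on $n\le N^{1+\eta}$ distinct vertices of a cube of dimension $d\le(1+\eta)\log_2 n$. Every sufficiently small constant kernel parameter $\gamma$ works. A converse reduction shows that the time exponent of training tends to exactly the exponent of linear programming as $\gamma\to0$. Hence the separation hypothesis in a recent subquadratic training theorem cannot be dropped unless sparse linear programs have truly subquadratic algorithms. Hardness persists for the default parameters $\gamma=1/d$ and cap one, and for real inputs in $(1+\eta)\log n/\log\log n$ dimensions. Gaussian ridge regression is likewise as hard as general sparse linear equations. The reduction stores each constraint on a cluster of inputs, with all clusters sharing their low-degree moments.

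## 1 INTRODUCTION

A support vector machine (SVM) is trained by solving a convex quadratic program whose matrix records the kernel similarity of every pair of examples (Cortes & Vapnik, 1995). The cost has two sources. The matrix is dense, so multiplying by it is slow. It may also be badly conditioned, so an iterative solver may need many products.

Existing lower bounds address the first source. They encode a closest-pair problem in the kernel entries and, under the Strong Exponential Time Hypothesis, exclude time $n^{2-\delta}$ in dimension $C(\delta)\log n$ (Backurs et al., 2017; Gu et al., 2025). They leave room for a saving at every fixed $C$. Anonymous (2027) obtained such a saving for finite alphabets, at additive dual error

$$\varepsilon_n=\exp[-(\log n)^3].$$

Their kernel products work for every alphabet. Their training theorem also requires the symbols to be well separated, which amounts to a large parameter $\gamma$ in the kernel $e^{-\gamma\|x-x'\|^2}$. They identify this as a limitation and suggest sharper spectral bounds as a way forward.

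The issue is clearest on a subset of $\{0,1\}^d$ with $d$ close to $\log_2n$. There the kernel matrix is a principal submatrix of a tensor power of one $2\times2$ matrix, and a product costs only $O(d2^d)$ operations. We ask whether *this much structure makes training easier than general constrained optimization*.

**Table 1:** Reductions from instances with $N$ nonzero coefficients to $n\le N^{1+\eta}$ examples. Rows 1–4 encode linear programs. Row 5 encodes linear equations.

| Inputs | Dimension | Kernel scale | Problem and accuracy |
|---|---|---|---|
| Boolean, distinct | $(1+\eta)\log_2n$ | small constant $\gamma$ | hard margin or polynomial cap; error $1$ |
| Fixed alphabet, distinct | $C\log n$, any $C>0$ | small constant $\gamma$ | as in row 1 |
| Boolean, repetitions | $(1+\eta)\log_2n$ | $\gamma=1/d$ | cap $1$ with bias; error $d^{-d}$ |
| Real, distinct | $(1+\eta)\frac{\log n}{\log\log n}$ | scaled diameter $\le1$ | hard margin or cap $1/\varepsilon_n$; error $1$ |
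| Boolean, distinct | $(1+\eta)\log_2n$ | small constant $\gamma$ | regression; ridge and residual $n^{-O(1)}$ |

### 1.1 Contributions and Approach

The answer is negative, as Table 1 summarizes.

**Equivalence with Linear Programming.** Every polynomially bounded linear program can be solved by training one Gaussian SVM of almost the same size, with or without bias (Theorem 1). Conversely, training on the cube reduces to linear programs of size $2^d\operatorname{poly}(d)$. The two time exponents therefore agree in the limit $\gamma\to0$ (Theorem 9). The obstacle applies to every training algorithm, whether or not it uses kernel products.

**Default Parameters and Regression.** Hardness holds with cap one and $\gamma=1/d$ (Theorem 7), the defaults of LIBSVM (Chang & Lin, 2011). The error $d^{-d}$ is much larger than $\varepsilon_n$, and at error $d^{-o(d)}$ training takes almost linear time. For ridge regression, and thus for the Gaussian process posterior mean, the construction encodes arbitrary sparse linear equations (Theorem 8).

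**The Mechanism.** The squared Gaussian norm charges roughly $\gamma^{-k}$ for a function of degree $k$. For constant $\gamma$, a polynomially large gap in norm therefore requires a gap of $\Omega(\log n)$ in degree. Single points cannot provide it, because a linear function already distinguishes any two of them. We instead use clusters that no low-degree polynomial can distinguish on average. We then rewrite the program so that variables are axis-parallel lines in a grid and constraints are grid points, and replace each grid point by a product of clusters. An exact identity (Lemma 4) extracts a solution from any function of small norm that has the right signs on the clusters and vanishes on a set of anchor points. One extra coordinate makes the SVM enforce this vanishing.

### 1.2 Related Works

**Structured problems that are complete.** Kyng & Zhang (2017) reduced general linear equations to several structured families with nearly linear overhead. Ding et al. (2022) did the same for linear programming and two-commodity flow. We follow their notion of hardness. De Loera & Onn (2006) showed that line-sum constraints on three-way tables express all linear programs, with polynomial overhead. Our intermediate problem is a dual form of this, in more directions and with almost linear size. General linear programming solvers take about matrix multiplication time (Cohen et al., 2021; see also arXiv:2612.24403). For sparse linear equations, the recent bound of Kelner (2026) is quadratic. We know of no $N^{2-\delta}$ algorithm for either problem.

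**Wide Gaussian kernels.** As $\gamma\to0$ on a fixed dataset, Gaussian interpolation is governed by polynomials (Driscoll & Fornberg, 2002; Barthelmé & Usevich, 2021), and a rescaled Gaussian SVM tends to a linear SVM (Keerthi & Lin, 2003). This link between norm and degree motivates our construction. The linear limit alone would need one coordinate per program variable and a vanishing $\gamma$. Here the dimension is logarithmic and $\gamma$ is constant.

## 2 PRELIMINARIES

### 2.1 The Optimization Problems and Accuracy

Given inputs $x_i$ and labels $y_i\in\{\pm1\}$, put $q=e^{-\gamma}$, $K_{ij}=q^{\|x_i-x_j\|_2^2}$, and $Y=\operatorname{diag}(y)$. Training maximizes

$$F(\alpha)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top YKY\alpha$$

over $[0,U]^n$, with the constraint $y^\top\alpha=0$ when there is a bias. Hard margin means $U=\infty$. A feasible $\widehat\alpha$ is *$\varepsilon$-optimal* if $F(\widehat\alpha)\ge\mathrm{OPT}-\varepsilon$.

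Our inputs lie in a finite grid with Gaussian Gram matrix $\mathbf K$. For functions $f$ and weight vectors $v$ on that grid, define

$$\|f\|^2=f^\top\mathbf K^{-1}f,\qquad \|v\|_*^2=v^\top\mathbf Kv,\qquad\langle v,f\rangle=\sum_xv(x)f(x).$$

Then $|\langle v,f\rangle|\le\|v\|_*\|f\|$ and $|f(x)|\le\|f\|$. The primal SVM minimizes $\frac12\|\phi\|^2+U\sum_i(1-y_i(\phi(x_i)+b))_+$, with $b=0$ if there is no bias. Write $\phi_\alpha=\sum_i\alpha_iy_i\mathbf K(x_i,\cdot)$. By duality, the optimal $\phi$ is $\phi_{\alpha^*}$ for any dual optimum $\alpha^*$. First-order optimality gives

$$\|\phi_{\widehat\alpha}-\phi_{\alpha^*}\|^2\le2\varepsilon\qquad\text{for every $\varepsilon$-optimal }\widehat\alpha.\tag{1}$$

**Linear programs.** An *$(N,Z)$-program* consists of an integer matrix $M$ with $N$ nonzero entries and no zero row or column, and an integer vector $\xi$. All entries have magnitude at most $Z$, and $Mu\ge\xi$ is promised to have a solution with $\|u\|_\infty\le Z$. To *solve* it is to find $u$ with $Mu\ge\xi-Z^{-1}\mathbf 1$. A linear objective is handled by adding a row and bisecting on its value. An *$(N,Z)$-system* is the same problem for $Mu=\xi$, with target $\|Mu-\xi\|_\infty\le1/Z$. *Polynomially bounded* means $Z=N^{c_0}$ for a fixed integer $c_0\ge1$.

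### 2.2 Grid Structure and Analytic Tools

Let $\Omega=\{0,\dots,A-1\}$ with $A\ge2$, and assume $\gamma\le A^{-2}$. On $\Omega^{d_0}$, write $|x|=\sum_ix_i$ and order points coordinatewise. Put $\Gamma=A^{Ad_0}$.

**Vanishing moments.** A vector has *order $k$* if it annihilates all polynomials of total degree below $k$. Orders add under tensor products. If $v$ has order $k$, where $1\le k\le Ad_0$, then

$$\|v\|_*^2\le\|v\|_1^2\,\frac{(\gamma A^2d_0)^k}{k!}\le\Gamma^3\gamma^k\|v\|_1^2.\tag{2}$$

To see this, expand $e^{-\gamma\|x-x'\|_2^2}$ to $k$ terms. Each resulting monomial has degree below $k$ in $x$ or in $x'$, so only the Taylor remainder contributes. The second inequality uses $A^k\le\Gamma$ and $(Ad_0)^k/k!\le e^{Ad_0}\le\Gamma^2$.

**A triangular basis.** We use the classical factorization of the Gaussian Toeplitz matrix (see Pasupathy & Damodar, 1992). For $x,z\in\Omega$, let

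$$v_z(x)=(-q)^{z-x}\binom zx_{q^2},\qquad e_z(x)=q^{(x-z)^2}\binom xz_{q^2},\qquad\Delta_z=\prod_{i=1}^z(1-q^{2i}).$$

The nonzero Gaussian binomial coefficients lie between $1$ and the ordinary ones. The $q$-binomial theorem gives

$$(\mathbf Kv_z)(x)=q^{(x-z)^2}\sum_{i=0}^z\binom zi_{q^2}q^{i(i-1)}\big(-q^{2(x-z+1)}\big)^i=q^{(x-z)^2}\prod_{i=1}^z\big(1-q^{2(x-z+i)}\big)=\Delta_ze_z(x).$$

Extend $v_z,e_z,\Delta_z$ to $\Omega^{d_0}$ by products over coordinates. Then $v_z$ is supported on $\{x\le z\}$, $e_z$ is supported on $\{x\ge z\}$, and both equal one at $z$. Thus $v_{z'}^\top\mathbf Kv_z$ vanishes unless $z\le z'$, and by symmetry unless $z=z'$. It follows that the $e_z$ are orthogonal for the norm $\|\cdot\|$, with

$$f=\sum_z\langle v_z,f\rangle e_z,\qquad\|e_z\|^2=\frac1{\Delta_z},\qquad\gamma^{|z|}\le\Delta_z\le(2A\gamma)^{|z|},\qquad1\le\|v_z\|_1\le2^{|z|}.\tag{3}$$

**Computation model.** We count real arithmetic operations, as in Anonymous (2027). All reductions are deterministic. Logarithms are natural unless a base is shown.

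## 3 LINE SYSTEMS AND THE MAIN REDUCTION

**Theorem 1.** *For all fixed $\eta>0$ and $c_0\ge1$ there is $\kappa\ge1$ such that the following holds for large $N$ and all $2\le A\le\log N$. From an $(N,N^{c_0})$-program one can construct, in time $N^{1+\eta}$, a set of $n$ distinct labeled points of $\Omega^d$ with*

$$N\le n\le A^d\le N^{1+\eta}.$$

*Let $0<\gamma\le A^{-\kappa A}$ and $\gamma^{-Ad}\le U\le\infty$. With or without bias, $\mathrm{OPT}\le\gamma^{-Ad}$, and any $1$-optimal dual vector yields a solution of the program in time $N^{1+\eta}$.*

When $A$ and $\gamma$ are constant, $\gamma^{-Ad}$ is polynomial in $n$. This section builds the embedding, and Section 4 applies it to the SVM.

### 3.1 Variables as Lines

A *line system* consists of a set $\mathcal L$ of axis-parallel lines in $[Q]^B$ and a set $\mathcal M\subseteq[Q]^B$ of marked points. For $c\in\mathbb R^{\mathcal L}$, put

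$$\sigma_a(c)=\sum_{\lambda\in\mathcal L:\ a\in\lambda}c_\lambda.$$

**Lemma 2.** *Fix $B\ge5$. From an $(N,N^{c_0})$-program one can construct, in time $N^{1+1/(B-3)+o(1)}$, a line system with $Q=N^{1/(B-3)+o(1)}$ and $|\mathcal M|\ge N$, signs $(y_a)_{a\in\mathcal M}$, and a point $a_0\in\mathcal M$ with $y_{a_0}=1$. For integers $R=N^{O(c_0)}$ and $J=\Theta(\log N)$:*

*(a) Some $c$ with $\|c\|_2\le R$ satisfies $y_a\sigma_a(c)\ge1$ for all $a\in\mathcal M$.*

*(b) Any $c$ with $\sigma_{a_0}(c)>0$ and $y_a\sigma_a(c)\ge-\sigma_{a_0}(c)/(4J)$ for all $a\in\mathcal M$ yields a solution in linear time.*

*For an $(N,N^{c_0})$-system one obtains instead integer targets $\xi_a$ such that:*

*(c) Some $c$ with $\|c\|_2\le R$ satisfies $\sigma_a(c)=\xi_a$ on $\mathcal M$, and any $c$ satisfying these equations within $1/R$ yields a solution.*

*Proof sketch.* Split the rows into three-term constraints, and connect variables to constraints by polygonal wires. Each bend passes an inequality from one line to the next. Three tag coordinates prevent unwanted incidences. Appendix A gives the full proof. □

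### 3.2 Clusters with Equal Moments

The next lemma uses the standard passage from linear codes to orthogonal arrays (Hedayat et al., 1999).

**Lemma 3.** *Let $s\ge32$, $g\ge1$, $\ell=s^2g$, and $\epsilon_s=(7+2\log_2s)/s$. In time $A^{O(\ell)}$ one can construct at least $A^{(1-\epsilon_s)\ell}$ disjoint sets $P_j\subset\Omega^\ell$, of a common size at most $A^{3\ell/s}$, with two properties. All their points have the same values $|x|=t\ge sg$ and $\|x\|_2^2=t'$. Every polynomial of degree at most $g$ has the same average on each $P_j$.*

*Proof.* The pair $(|x|,\|x\|_2^2)$ takes at most $s^2A^3$ values on $\Omega^s$, so one class has at least $A^{s-3}/s^2$ elements. Choose a prime $p$ between half this number and the number itself. Then $p\ge A^{s-4-2\log_2s}\ge2^{s/2}$. Identify $\mathbb F_p$ with $p$ elements of the class. Concatenation embeds $\mathbb F_p^{sg}$ in $\Omega^\ell$ with $|x|$ and $\|x\|_2^2$ constant. The class is not $\{0\}$, so $t\ge sg$.

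Greedily choose $sg$ columns in $\mathbb F_p^{3g}$ so that any $g$ are independent. This is possible because each step excludes at most $2^{sg}p^{g-1}<p^{3g}$ vectors. Let the $P_j$ be the cosets of the row space. Each is uniform on any $g$ field coordinates, and a monomial of degree at most $g$ involves at most $g$ of them. The cosets have size at most $p^{3g}$, and there are at least $p^{(s-3)g}\ge A^{(1-\epsilon_s)\ell}$ of them. □

**Parameters.** Take $B$ and $s$ to be large constants depending on $\eta$. Let $g$ be the least integer with $A^{(1-\epsilon_s)s^2g}\ge Q$, and keep $Q$ clusters. Set

$$d_0=B\ell,\qquad r=(B-1)t.$$

Minimality gives $A^\ell\le Q^{1/(1-\epsilon_s)}A^{s^2}$, and $A^{s^2}=N^{o(1)}$. So $B$ and $s$ can be chosen with

$$N\le Q^B\le A^{d_0},\qquad A^{d_0+\ell+3d_0/s}\le N^{1+\eta/2}.\tag{4}$$

In particular $\Gamma\ge N$ and $g\to\infty$. If $\gamma\le A^{-\kappa A}$, then $\gamma^g\le\Gamma^{-\kappa/(Bs^2)}$. Since $R\le\Gamma^{O(c_0)}$, we can fix $\kappa$ so that

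$$\gamma^{g/2}\le(\Gamma R)^{-6}.\tag{5}$$

A constant $\gamma$ suffices for fixed $A$ because $g$ is a constant fraction of $d_0$.

### 3.3 Embedding a Line System

Write $x\in\Omega^{d_0}$ as $B$ blocks $x^1,\dots,x^B\in\Omega^\ell$. Put

$$S=\{x\in\Omega^\ell:|x|<t\},\qquad W=\bigcup_{j\le Q}P_j,\qquad P_a=P_{a_1}\times\dots\times P_{a_B}\quad(a\in[Q]^B).$$

Consider a point of $(S\cup W)^B$ with exactly one block $x^i$ in $S$. It *names* the line in direction $i$ whose other coordinates $a_j$ are determined by $x^j\in P_{a_j}$. The *anchor set* $D$ consists of all points of $(S\cup W)^B$ that have a block in $S$, except those that name a line of $\mathcal L$.

Let $\mu_j$ be the uniform distribution on $P_j$, and $\mu_a=\bigotimes_i\mu_{a_i}$ the uniform distribution on $P_a$. The finite difference $\partial_z(x)=(-1)^{|z|-|x|}\prod_i\binom{z_i}{x_i}$ has order $|z|$. Averaging it over $z\in P_j$ gives a vector

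$$\nu_j=\mu_j-\pi_j$$

of order $t$, where $\pi_j$ is supported on $S$. Both $\nu_j$ and $\pi_j$ have $\ell_1$ norm at most $2^t$. By Lemma 3, the difference $\pi_j-\pi_1=(\mu_j-\mu_1)-(\nu_j-\nu_1)$ has order $g$.

For a line $\lambda$ in direction $i$ with other coordinates $a_j$, let $\omega_\lambda$ be the tensor product with $\pi_1$ in block $i$ and $\nu_{a_j}$ in each block $j\ne i$. It has order $r$. We decode a function $f$ by

$$c_\lambda(f)=\langle\omega_\lambda,f\rangle.$$

**Lemma 4.** *For every $a\in[Q]^B$,*

$$\mu_a=\sum_{\lambda\in\mathcal L:\ a\in\lambda}\omega_\lambda+\rho_a+\zeta_a,$$

*where $\rho_a$ has order $r+g$ and $\zeta_a$ is supported on $D$. The vectors $\omega_\lambda,\rho_a,\zeta_a$ have $\ell_1$ norm at most $\Gamma$. If $A=2$, then $\|\zeta_a\|_\infty\le B+2$.*

*Proof.* Let $\lambda_i$ be the line through $a$ in direction $i$, and let $I=\{i:\lambda_i\in\mathcal L\}$. Put $\nu_a=\bigotimes_j\nu_{a_j}$, and obtain $\omega_i'$ from $\nu_a$ by replacing its $i$th factor with $\pi_{a_i}$. The identity holds with

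$$\rho_a=\nu_a+\sum_{i\in I}(\omega'_i-\omega_{\lambda_i}),\qquad\zeta_a=\mu_a-\nu_a-\sum_{i\in I}\omega_i'.$$

The vector $\nu_a$ has order $Bt\ge r+g$. Each $\omega_i'-\omega_{\lambda_i}$ has one factor $\pi_{a_i}-\pi_1$ of order $g$ and $B-1$ factors of order $t$. So $\rho_a$ has order $r+g$.

Expand $\zeta_a$ using $\nu_j=\mu_j-\pi_j$. The term with no factor $\pi$ cancels. The term whose only factor $\pi$ is in block $i$ cancels if $i\in I$. If $i\notin I$, its support names $\lambda_i\notin\mathcal L$ and so lies in $D$. Terms with at least two factors $\pi$ are also supported on $D$.

All the $\ell_1$ norms are at most $3B\cdot2^{Bt}\le3B\cdot2^{(A-1)d_0}\le\Gamma$. For $A=2$, every entry of $\mu_j,\nu_j,\pi_j$ has magnitude at most one, and $\zeta_a$ is a signed sum of at most $B+2$ products of these. □

**Proposition 5.** *(i) For every $c\in\mathbb R^{\mathcal L}$ with $\|c\|_2\le R$ there is a function $f_c$ that vanishes on $D$, equals $\sigma_a(c)$ on each $P_a$, and has norm at most $G:=\Gamma R\gamma^{-r/2}$.*

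*(ii) For every function $f$, constant $b$, and $a\in[Q]^B$,*

$$|\sigma_a(c(f))-\langle\mu_a,f+b\rangle|\le\Gamma^3\gamma^{(r+g)/2}\|f\|+|\langle\zeta_a,f+b\rangle|,\tag{6}$$

$$|\sigma_a(c(f))|\le B\,\Gamma^3\gamma^{r/2}\|f\|.\tag{7}$$

*Proof.* For $\lambda$ in direction $i$ with other coordinates $a_j$, let $E_\lambda=\{z:z^i=0,\ z^j\in P_{a_j}\text{ for }j\ne i\}$. Define

$$f_c=q^{-t'}\sum_{\lambda\in\mathcal L}c_\lambda\sum_{z\in E_\lambda}e_z.$$

Suppose $x\in(S\cup W)^B$, $z\in E_\lambda$, and $e_z(x)\ne0$. Then $x\ge z$. Since $|x^j|\le t=|z^j|$, we get $x^j=z^j$ for $j\ne i$, and hence $e_z(x)=q^{\|x^i\|_2^2}$. If $x^i\in S$, then $x$ names $\lambda$ and lies outside $D$. If $x^i\in W$, then $e_z(x)=q^{t'}$. This gives the stated values. The sets $E_\lambda$ are disjoint and their points have $|z|=r$, so (3) gives $\|f_c\|^2\le e^{2\ell}A^{d_0}R^2\gamma^{-r}\le G^2$.

For (ii), pair Lemma 4 with $f+b$. The vectors $\omega_\lambda$ and $\rho_a$ annihilate constants, and (2) gives $\|\rho_a\|_*\le\Gamma^3\gamma^{(r+g)/2}$ and $\|\omega_\lambda\|_*\le\Gamma^3\gamma^{r/2}$. □

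## 4 FROM THE EMBEDDING TO SVM TRAINING

Decoding requires the function to be nearly zero on $D$, whereas an SVM imposes only inequalities. We arrange for the inequalities on $D$ to have very large multipliers.

### 4.1 Large Multipliers on the Anchors

Put $\chi(x)=(-1)^{|x|}$.

**Lemma 6.** *There is a function $h_0=\sum_{x\in D}\beta_x\chi(x)\mathbf K(x,\cdot)$ with $h_0=\chi$ on $D$, with $|h_0|\le\Gamma$ everywhere, and with $\|h_0\|^2\le\Gamma^3\gamma^{-Bt}$. Every coefficient satisfies $\beta_x\ge\Gamma^{-3}\gamma^{-r-g}$.*

*Proof.* The set $D$ is closed downward. Lowering a block in $S$ does not affect membership, and lowering a block in $W$ creates a further block in $S$. Define

$$h_0=\sum_{z\in D}\langle v_z,\chi\rangle e_z=\sum_{z\in D}\chi(z)\|v_z\|_1e_z.$$

For $z\notin D$, the function $e_z$ vanishes on $D$. So $h_0=\chi$ on $D$ by (3), which also gives the norm bound. Moreover,

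$$|h_0(x)|\le\sum_{z\le x}2^{|z|}\prod_i\binom{x_i}{z_i}=3^{|x|}\le\Gamma.$$

Substituting $e_z=\mathbf Kv_z/\Delta_z$ gives $\beta_x=\sum_{z\in D,\,z\ge x}\|v_z\|_1|v_z(x)|/\Delta_z$, a sum of positive terms. Raise each block of $x$ that lies in $S$ to weight $t-1$. The resulting $z\in D$ has $|z|\ge B(t-1)\ge r+g$, because $t-g\ge B$ for large $N$. Its term is at least $(q/(2A\gamma))^{|z|}\ge(A^3\gamma)^{-|z|}\ge\Gamma^{-3}\gamma^{-r-g}$. □

### 4.2 The Training Set

*Proof of Theorem 1.* Let $d=d_0+1$. For $j\in\{0,1\}$, include the points $(x,j)$ with

- label $(-1)^j\chi(x)$, for $x\in D$;
- label $y_a$, for $x\in P_a$ and $a\in\mathcal M$.

The size and construction time follow from (4) and Lemmas 2 and 3.

Every function on $\Omega^{d_0}\times\{0,1\}$ has the form $\phi(x,j)=f(x)+(-1)^jh(x)$. The kernel of the last coordinate has eigenvalues $1\pm q$. The hard-margin primal is therefore

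$$\min\ \frac{\|f\|^2}{1+q}+\frac{\|h\|^2}{1-q}\quad\text{subject to}\quad\begin{cases}\chi h\ge1+|f+b|&\text{on }D,\\ y_a(f+b)\ge1+|h|&\text{on }P_a,\ a\in\mathcal M.\end{cases}\tag{8}$$

With $c$ from Lemma 2(a), the triple $(f,h,b)=(2\Gamma f_c,h_0,0)$ is feasible in both bias formulations.

Now let $(f,h,b)$ be optimal. Convexity of the squared norm and Lemma 6 give

$$\|h\|^2\ge\|h_0\|^2+2\sum_{x\in D}\beta_x\big(\chi(x)h(x)-1\big)\ge\|h_0\|^2+2\sum_{x\in D}\beta_x|f(x)+b|.$$

Compare the objective with that of the feasible triple. The terms $\|h_0\|^2$ cancel, leaving

$$\|f\|\le2\Gamma G,\qquad\max_D|f+b|\le\frac{(2\Gamma G)^2}{\min_x\beta_x}\le4\Gamma^7R^2\gamma^g.$$

The right side of (6) is thus at most $2\Gamma^5R\gamma^{g/2}+4\Gamma^8R^2\gamma^g$, which is $o(1)$ by (5). The constraints give $y_a\langle\mu_a,f+b\rangle\ge1$. Hence $y_a\sigma_a(c(f))\ge1-o(1)$ uniformly on $\mathcal M$.

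Given a $1$-optimal $\widehat\alpha$, put $\widehat f(x)=\frac12(\phi_{\widehat\alpha}(x,0)+\phi_{\widehat\alpha}(x,1))$. Then $\|\widehat f-f\|^2\le2$ by (1). By (7), (5), and $r\ge g$, replacing $f$ with $\widehat f$ changes each $\sigma_a$ by $o(1)$. All the values $y_a\sigma_a(c(\widehat f))$ are therefore positive, and Lemma 2(b) returns a solution.

One tensor pass per coordinate evaluates $\widehat f$ on the grid in $O(dA^{d+1})$ operations. Contracting one block at a time, for each direction, computes $c(\widehat f)$ in $O(B^2A^{d_0+\ell})$ operations. Both costs fit the claimed time by (4).

Finally, a hard-margin optimum has $\mathbf 1^\top\alpha^*=2\,\mathrm{OPT}$. The feasible triple and (5) give

$$2\,\mathrm{OPT}\le8\Gamma^2G^2+4\Gamma^3\gamma^{-Bt-1}\le\gamma^{-Bt-g-1}\le\gamma^{-Ad}.$$

A cap $U\ge\gamma^{-Ad}$ thus leaves the optimum unchanged, and a $1$-optimal capped vector is $1$-optimal for the hard margin. □

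## 5 CONSTANT CAPS AND REGRESSION

Repeated inputs allow the cap to be any constant.

**Theorem 7.** *Fix $\eta,c_0$ and $U\in(0,\infty)$, and let $\kappa$ be as in Theorem 1. For large $N$, an $(N,N^{c_0})$-program can be converted in time $N^{1+\eta}$ into $n$ labeled examples in $\{0,1\}^d$, with $N\le n\le N^{1+\eta}$ and $2^d\le N^{1+\eta}$. For every $0<\gamma\le4^{-\kappa}$, any $\gamma^d$-optimal vector for cap $U$ with bias yields a solution in time $N^{1+\eta}$.*

*Proof.* Take $A=2$ and $d=d_0$. Let $p_0=|P_{a_0}|\le2^{3d/s}$ and $w=p_0J^2$. Place

- $2w$ positive and $w$ negative examples at each point of $D$;
- $w$ positive examples at each point of $P_a$ for $a\in\mathcal M\setminus\{a_0\}$, and also $w$ negative examples there if $y_a=1$;
- one negative example at each point of $P_{a_0}$.

There are at most $3w2^d\le N^{1+\eta}$ examples by (4).

Write the decision function as $1-\psi$, where $\psi=f+b$, $f=-\phi$, and $b$ is a free constant. A positive example has loss $\psi_+$ and a negative example has loss $(2-\psi)_+$. Put

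$$V=\sum_{x\in D}|\psi(x)|+\sum_{a\in\mathcal M\setminus\{a_0\}}\sum_{x\in P_a}(-y_a\psi(x))_+,\qquad\bar\psi=\langle\mu_{a_0},\psi\rangle.$$

After subtracting $2U$ for each negative example, the primal objective is at least

$$\tfrac12\|f\|^2+U(wV-p_0\bar\psi),$$

with equality if $\psi\le2$ everywhere. Take $c$ from Lemma 2(a) and test $\psi=f=Uf_c/G^2$. This function has $|\psi|\le U/G\le2$, $V=0$, and $\bar\psi\ge U/G^2$, so its value is at most $-U^2/(2G^2)$.

At an optimum, therefore, $U(p_0\bar\psi-wV)\ge\frac12\|f\|^2+U^2/(2G^2)$. The right side is at least $U\|f\|/G$, and we obtain

$$V\le\bar\psi/J^2,\qquad\|f\|\le Gp_0\bar\psi,\qquad\bar\psi\ge\frac{U}{2p_0G^2}\ge\frac{U\gamma^r}{2\Gamma^3R^2}.$$

By Lemma 4 and (5), the right side of (6) is at most $\bar\psi/\Gamma+(B+2)V=o(\bar\psi/J)$.

Let $\widehat f=-\phi_{\widehat\alpha}$. Since $d\ge Bt\ge r+2g$, equations (1) and (7) show that passing from $f$ to $\widehat f$ changes each $\sigma_a$ by at most $2B\Gamma^3\gamma^{r+g}=o(\bar\psi/J)$. For $a\ne a_0$ we have $y_a\langle\mu_a,\psi\rangle\ge-V$. Thus $\sigma_{a_0}(c(\widehat f))=(1+o(1))\bar\psi$ and $y_a\sigma_a(c(\widehat f))\ge-o(\bar\psi/J)$. Lemma 2(b) applies. □

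**How much precision is needed?** For $\gamma=1/d$, Theorem 7 uses error $d^{-d}$. Taylor features of degree below $k$ then have entrywise error at most $(2e/k)^k$. At training error $d^{-o(d)}$, degree $o(d)$ suffices, which gives $n^{o(1)}$ features. The low-rank solver of Gu et al. (2025), applied as in Anonymous (2027, Appendix K), then takes time $n^{1+o(1)}$. The transition to linear programming thus occurs at $\Theta(\log n\log\log n)$ bits of accuracy.

**Theorem 8.** *Let $\eta,c_0,\kappa,A,\gamma$ be as in Theorem 1. An $(N,N^{c_0})$-system can be converted into distinct points of $\Omega^d$ and an integer target vector $y$, within the same size and time bounds. For every ridge $0\le\varrho\le\gamma^{Ad}$, any $\widehat\alpha$ with $\|(K+\varrho I)\widehat\alpha-y\|_2\le\gamma^{Ad}$ yields a solution in time $N^{1+\eta}$.*

*Proof.* Take $d=d_0$. Use target $0$ on $D$ and target $\xi_a$ on $P_a$ for $a\in\mathcal M$. The exact regression function $f$ minimizes $\sum_i(f(x_i)-y_i)^2+\varrho\|f\|^2$, or is the minimum-norm interpolant if $\varrho=0$. Compare it with $f_c$, where $c$ comes from Lemma 2(c). This gives $\|f\|\le G$ and $|f(x_i)-y_i|\le\sqrt\varrho\,G\le\Gamma R\gamma^{g/2}$. By (5) and (6), $\sigma_a(c(f))=\xi_a+o(1/R)$.

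By (3) and (5),

$$\lambda_{\min}(K)^{-1}\le\operatorname{tr}\mathbf K^{-1}=\sum_z\|v_z\|_2^2/\Delta_z\le\Gamma^3\gamma^{-(A-1)d}\le\gamma^{-Ad}.$$

So $\widehat f=\sum_i\widehat\alpha_i\mathbf K(x_i,\cdot)$ satisfies $\|\widehat f-f\|^2\le\gamma^{2Ad}/\lambda_{\min}(K)\le1$. By (7), using $\widehat f$ adds error $o(1/R)$, and Lemma 2(c) applies. □

## 6 THE EXPONENT OF TRAINING

Let $\tau_{\rm LP}$ be the infimum of $\tau$ such that, for every fixed $c_0$, all $(N,N^{c_0})$-programs can be solved in time $O(N^\tau)$. For rational $q\in(0,1)$, let $\tau_{\rm SVM}(q)$ be the infimum of $\tau$ such that, for every fixed $c_0$, the hard-margin SVM on any labeled subset of $\{0,1\}^d$ can be trained to error $2^{-c_0d}$ in time $O(2^{\tau d})$. Either bias formulation may be used.

**Theorem 9.** *For every rational $q\in(0,1)$ we have $\tau_{\rm SVM}(q)\le\tau_{\rm LP}$, and*

$$\lim_{q\to1}\tau_{\rm SVM}(q)=\tau_{\rm LP}.$$

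*Proof.* Appendix B proves the inequality. Both exponents are at least one. Given $1\le\tau<\tau_{\rm LP}$, choose $\eta$ with $(1+\eta)\tau<\tau_{\rm LP}$. For some $c_0$, the $(N,N^{c_0})$-programs have no $O(N^{(1+\eta)\tau})$ algorithm. Theorem 1 with $A=2$ then gives $\tau_{\rm SVM}(q)\ge\tau$ whenever $\log(1/q)\le4^{-\kappa}$. □

In contrast, tensor multiplication and the spectral bounds of Anonymous (2027) give $\tau_{\rm SVM}(q)\le1+\frac12\log_2\frac{1+q}{1-q}$, which tends to one as $q\to0$.

**Corollary 10.** *Let $\tau\ge1$. Suppose training to error $\varepsilon_n$ takes time $n^{\tau+o(1)}$ in any one of the following settings. Then $\tau_{\rm LP}\le\tau$.*

*(a) Boolean inputs with $d\le1.01\log_2n$, $\gamma=1/d$, cap one, and bias.*

*(b) For one fixed $C>0$: hard margins on distinct inputs from an alphabet of size $\lceil e^{2/C}\rceil$, with $d\le C\log n$, for all constant $\gamma>0$.*

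*(c) For one fixed $C>1$: real inputs of kernel-scaled diameter at most one, with $d\le C\log n/\log\log n$ and cap $1/\varepsilon_n$.*

*Proof.* Let $\eta$ be arbitrarily small. Part (a) follows from Theorem 7, since $\varepsilon_n\le d^{-d}$. Part (b) follows from Theorem 1, since $d\le(1+\eta)\log n/\log A$. For (c), use Theorem 1 with $A=\lfloor\log N/\log\log N\rfloor$ and $\gamma=A^{-\kappa A}$. The squared diameter is at most $\gamma A^2d\le1$, and $\log\gamma^{-Ad}=O(A^2\log N)=o(\log^3n)$. □

The saving in Theorems 1 and 6 of Anonymous (2027) depends only on the dimension constant and the alphabet size. By (a), either theorem without its separation hypothesis would imply $\tau_{\rm LP}<2$ for randomized algorithms.

## 7 CONCLUSION

Choosing a subset of the cube and labeling it is enough to express any polynomially bounded linear program as a Gaussian SVM of almost the same size. Fast kernel products therefore remove only one of the two costs of training. For wide kernels, the other is the cost of linear programming.

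These results are reductions, so they give lower bounds only to the extent that linear programming is hard. Three questions remain. First, the constant $\gamma$ depends on $\eta$ and $c_0$, which leaves open a saving $\delta(\gamma)>0$ that vanishes as $\gamma\to0$. Second, Theorem 7 uses a bias and conflicting labels at repeated inputs, and we do not know whether constant caps are hard without them. Third, for real inputs in $C\log n/\log\log n$ dimensions, Taylor methods cover small $C$ and our reduction covers $C>1$ with large caps. The critical constant is unknown.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been independently reviewed or machine-checked.

## REPRODUCIBILITY STATEMENT

The work involves no experiments. Sections 2–6 and Appendices A and B contain all constructions and proofs.

## A CONSTRUCTING THE LINE SYSTEM

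### A.1 Routing

A *ternary system* is a list of $m$ linear forms, each a sum of at most three terms $\pm w$, in which every variable occurs in one to three terms overall. A variable may occur twice in one form.

**Lemma 11.** *Fix $B\ge5$. From a ternary system one can construct, in time $m^{1+1/(B-3)+o(1)}$, a line system with $Q=O(m^{1/(B-3)}\log^2m)$ as follows. Each variable $w$ has a line $\lambda_w$, and each form has a marked point. Each term $\pm w$ has a wire $\lambda_w=\lambda^0,\lambda^1,\dots,\lambda^H$, where $H=O(\log m)$ and $(-1)^H$ is the sign of the term. Consecutive lines of a wire meet in a marked bend, and $\lambda^H$ contains the point of the form. The lines and points are otherwise distinct, and there are no further incidences between $\mathcal L$ and $\mathcal M$.*

*Proof.* **Routes.** Let $P$ be the least power of two with $P^{B-3}\ge4m$. Give all variables and forms distinct *sites* in $[P]^{B-3}$. Classify each term by its position in its form and its position among the occurrences of its variable. Each of the nine classes is a partial matching of sites, which we extend to a permutation.

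We use Beneš routing (Beneš, 1964; Waksman, 1968). For any permutation $\pi$ of $\{0,1\}^k$, it computes in time $2^k\operatorname{poly}(k)$ walks of $2k-1$ steps from each $u$ to $\pi(u)$. Each step changes at most one bit, and no two walks occupy the same vertex at the same time.

This gives each term a route from its variable to its form, with $O(\log m)$ routes through any site. Call two sites *adjacent* if they differ in exactly one of their $B-3$ coordinates. Replace each route by a shortest path through its own sites, so that only consecutive sites are adjacent.

**Tags.** Give one tag to each variable and form, and two tags to each term. The *footprint* of a tag is the site or route of its owner. Require two tags to have different values whenever their footprints contain equal or adjacent sites. Each tag conflicts with $O(P\log^2m)$ others. Greedy coloring therefore finds values in $[Q]$, with $P\le Q=O(P\log^2m)$, within the stated time.

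**Wires.** Our points in $[Q]^B$ consist of a site and three tag values. A variable with site $u$ and tag $j$ receives the line $(u;*,j,j)$. A form with site $u'$ and tag $T$ receives the point $(u';T,T,T)$. A term joining them, with tags $e,e'$, receives a polygonal path that begins in one of two ways:

$$(u;e,j,j),\ (u;e,e,j),\ (u;e,e,e)$$

or

$$(u;e',j,j),\ (u;e',e,j),\ (u;e',e,e),\ (u;e,e,e).$$

The path then follows the route with tags $(e,e,e)$. At $u'$ it changes the tags to $T$ one at a time, and the $i$th term of the form changes the $i$th tag last. The lines through consecutive vertices are $\lambda^1,\dots,\lambda^H$, and all vertices but the last are bends. The two beginnings give opposite parities of $H$, so one of them matches the sign.

**Incidences.** Every tag of a marked point has that point's site in its footprint. Points on a common axis-parallel line have equal or adjacent sites. Equal tag values on them therefore come from the same tag.

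It follows that $(u;*,j,j)$ contains only the first bends of its variable's wires. The line $\lambda^H$ fixes two tags at $T$, so it contains only the point of the form and the last bend of its own wire.

Each other wire line fixes a tag at $e$ or $e'$, so its marked points lie on the same path. Two vertices of that path that differ in one coordinate are consecutive. If they share a site, this is seen from the construction. Otherwise they have the same tags at adjacent sites, so the tags are $(e,e,e)$ and the sites are consecutive on the route. Each such line thus contains exactly its two defining vertices.

This lists all incidences. Bends of different wires are distinguished by their tags or sites, and the lines are distinguished by their marked points. □

### A.2 Proof of Lemma 2

**Signs.** Apply Lemma 11 to a ternary system. Give the point of each form the sign $+1$, and give the bend between $\lambda^{i-1}$ and $\lambda^i$ the sign $(-1)^{H-i+1}$. Put $c_i'=(-1)^{H-i}c_{\lambda^i}$, so that this bend has $y_a\sigma_a(c)=c'_{i-1}-c'_i$. Set each variable $w$ to $c_{\lambda_w}$. Then $c'_0$ is the value of the term, and telescoping gives

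$$\text{value of a form}=\sum_a y_a\sigma_a(c),\tag{9}$$

where $a$ ranges over the point of the form and the bends of its wires. Let $J=\Theta(\log m)$ bound the number of summands.

Conversely, suppose an assignment makes every form at least one. Multiply it by $J$ and set $c_i'=c_0'-i$. Then $y_a\sigma_a(c)\ge1$ at every marked point.

**Gates.** Introduce gate variables $w$, each with an expression $\pm u$ for an input $u$, or $w'$ or $w'+w''$ for earlier gates. The form of a gate is its expression minus $w$. Its *size* is the number of gates in the tree obtained by unfolding it. By induction:

- if all gate forms are at least $-V$, where $V\ge0$, then $w$ exceeds its exact value by at most $V$ times its size;
- if they all lie in $[-V,V]$, the same bound holds in both directions;
- if they all equal one, then $w$ is its exact value minus its size.

Let $Z=N^{c_0}$. Doubling, adding, and copying compute any integer linear map with $O(N)$ nonzero coefficients of magnitude $Z^{O(1)}$. This takes $O(N\log Z)$ gates of size $Z^{O(1)}$, with each input and gate used at most twice. We use at least one gate per coefficient, so $|\mathcal M|\ge N$.

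**Programs.** Add inputs $u_0$ and $\theta$, and put

$$\Lambda_0=u_0,\qquad\Lambda_i=Z(Mu)_i-(Z\xi_i-1)u_0.$$

If all $\Lambda_i$ are positive, then $u/u_0$ solves the program. At $(u^*,1)$, where $u^*$ is the promised solution, they are all at least one.

Compute $-2^k\theta$ by $k$ doublings, copy it, and form output gates for all $\Lambda_i-2^k\theta$. These have size at most $2^{k+1}+E$, where $E=Z^{O(1)}$ is independent of $k$. Take the least $k$ with $2^k>E+1$. The ternary system consists of the gate forms, each output gate alone, and $\theta$ alone. Let $a_0$ be the point of this last form.

For (a), set $\theta=1$ and $(u,u_0)=2^{k+2}(u^*,1)$, and make every gate form equal to one. Each output is then at least $2^{k+2}-2^k-2^{k+1}-E>1$. The resulting line values have $\|c\|_2\le Z^{O(1)}$.

For (b), put $V=\sigma_{a_0}(c)/4>0$. By (9), every form is at least $-V$, and $\theta\ge3V$. Hence

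$$\Lambda_i\ge2^k\theta-(2^{k+1}+E+1)V>2^k(\theta-3V)\ge0.$$

**Systems.** Use the gate forms for the map $u\mapsto Mu$, together with each output gate alone. Give target $\xi_i$ to the point of the $i$th output form and target zero to every other marked point. The promised solution meets these targets exactly with $c_i'=c_0'$. If $c$ meets them within $1/R$, then by (9) every form is within $J/R$ of its target. The residual of $Mu=\xi$ is then at most $Z^{O(1)}J/R$, which is at most $1/Z$ for a suitable $R=Z^{O(1)}$. □

## B TRAINING BY LINEAR PROGRAMMING

We prove the inequality in Theorem 9. Polyhedral approximations of logarithmic size are due to Ben-Tal & Nemirovski (2001). We use the sawtooth version (Yarotsky, 2017; Beach et al., 2022).

Fix a rational $q$ and let $\varepsilon=2^{-c_0d}$. For distinct Boolean inputs, $K\succeq(1-q)^dI$ (Anonymous, 2027, Lemma 4). An optimum satisfies $\alpha^{*\top}YKY\alpha^*=\mathbf 1^\top\alpha^*$, so $\mathbf 1^\top\alpha^*\le V:=\lceil n(1-q)^{-d}\rceil$. Impose this bound on $\alpha$.

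For $T\subseteq[d]$, put

$$p_T=\Big(\frac{1-q}2\Big)^{|T|}\Big(\frac{1+q}2\Big)^{d-|T|},\qquad z_{T,0}=\frac12+\frac1{2V}\sum_i\alpha_iy_i\prod_{j\in T}(-1)^{x_{ij}}\in[0,1].$$

The $p_T$ are the Fourier coefficients of the kernel, and they sum to one. With $\varphi(z)=z(1-z)$,

$$F(\alpha)=\mathbf 1^\top\alpha-\frac{V^2}2+2V^2\sum_Tp_T\,\varphi(z_{T,0}).\tag{10}$$

The fast Walsh–Hadamard transform defines all $z_{T,0}$ by linear equations with $O(d2^d)$ nonzero coefficients.

Add variables $z_{T,1},\dots,z_{T,k}$ with $0\le z_{T,i}\le2\min\{z_{T,i-1},1-z_{T,i-1}\}$. These constraints give

$$\tfrac14\big(z_{T,i}+\varphi(z_{T,i})\big)=\varphi(z_{T,i}/2)\le\varphi(z_{T,i-1}),$$

with equality when $z_{T,i}$ is maximal. Hence $\sum_{i=1}^k4^{-i}z_{T,i}$ never exceeds $\varphi(z_{T,0})$, and maximal choices bring it within $4^{-k}$ of that value. Substitute this sum for $\varphi(z_{T,0})$ in (10). For a suitable $k=O(d)$, the new linear objective is at most $F(\alpha)$ at every feasible point, and its maximum is at least $\mathrm{OPT}-\varepsilon/4$.

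After clearing denominators, this program has $O(d2^d)$ nonzero coefficients. Its coefficients and feasible points have magnitude $2^{O(d)}$. Bisect on the objective using $O(d)$ solver calls, stopping each call at its time bound and checking its output. Every attainable target passes the check. We obtain a point of value at least $\mathrm{OPT}-\varepsilon/2$ that violates each constraint by at most $1/Z$.

To restore feasibility, set negative entries of $\alpha$ to zero and scale $\alpha$ down to total mass at most $V$. If there is a bias, scale down the heavier label class until $y^\top\alpha=0$. Recompute the transform, and clip $z_{T,1},\dots,z_{T,k}$ in order. Each variable, and the objective, changes by at most $2^{O(d)}/Z$. For a large enough $Z=2^{O(d)}$, the resulting $\alpha$ is feasible and $\varepsilon$-optimal. The programs are polynomially bounded, so $\tau_{\rm SVM}(q)\le\tau_{\rm LP}$. □
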